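# The Price of One Call per Sample in Strongly Monotone Variational Inequalities with Markovian Stochasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities whose sampled operators are all $L$-Lipschitz and $\mu$-strongly monotone and arrive along a stationary finite Markov chain. Let $\kappa=L/\mu\ge8$, let the dimension be unrestricted, and suppose there is no noise at the solution. Extragradient with two calls per sample then needs $O(\kappa\log\frac1\varepsilon)$ samples on every chain. We prove that no randomized method with one call per sample has such a guarantee, and we determine what replaces it. Over chains with $n$ states and mixing time at most $\tau$, the worst-case mean-square complexity is $\Theta(\kappa\min\{(n\tau)^{1/4},\sqrt n,\kappa\}\log\frac1\varepsilon)$. On each transitive chain it is $\Theta(\kappa\min\{\sqrt B,\kappa\}\log\frac1\varepsilon)$, where $B$ is the expected time until a state repeats. On an arbitrary chain, a variational formula over the loops of the trajectory gives the optimal decay rate of the expected log-error up to a factor $O(\sqrt{\log\kappa})$. One method, which sees the state labels but does not know the chain, attains all the upper bounds.

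## 1. Introduction

Variational inequalities (VIs) describe saddle points and equilibria, and in learning applications they are solved from samples. In reinforcement learning and in random-walk protocols on networks, the samples follow a Markov chain. Complexity bounds for such data are usually the bounds for independent data multiplied by the mixing time.

Solodkin, Ermoshin, Gavrilenko and Beznosikov [1] found an exception. If every sampled operator is Lipschitz and strongly monotone, Extragradient has the deterministic term $\kappa\log\frac1\varepsilon$, which does not depend on the chain. Their method calls each sample twice, and the second call depends on the answer to the first.

The factor $\kappa$ is optimal even for exact oracles, so the number of calls is what remains to be improved in this term. For exact oracles the second call can be removed at no cost. We ask whether the same is true along a Markov chain. In general it is not, and the loss depends on how the trajectory returns to states it has already visited.

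### 1.1. Related Work

Extragradient is due to Korpelevich [2], and its single-call version to Popov [3]. For independent data, Mishchenko et al. [4] analysed same-sample Extragradient, and Hsieh et al. [5] analysed single-call methods under bounded variance. Choudhury, Gorbunov and Loizou [6] removed the variance bound. Under our assumptions their deterministic term is $\kappa^2\log\frac1\varepsilon$, and they ask whether it can be improved for their method. Yoon and Loizou [7] separate same-sample from independent-sample Extragradient by examples specific to those two methods.

For Markovian data, Beznosikov et al. [8] use batching, which under our assumptions gives the deterministic term $\tilde O(\tau\kappa^2\log\frac1\varepsilon)$. Even [9] obtains a deterministic term free of $\tau$ for minimization, where one call is enough. He also studies a method that stores one vector per state. The lower bounds in [8, 9] concern other noise models.

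The exact-oracle bound $\Omega(\kappa\log\frac1\varepsilon)$ is proved in [10] with a banded matrix, and our construction starts from a similar one. Novoselov et al. [11] prove lower bounds under a strong growth condition by making most samples vanish. That device is unavailable here, because every sample must be strongly monotone.

We use several known tools. Random rotations are standard in oracle lower bounds [12], and a reduction from adaptive algorithms to block Krylov spaces appears in [13]. Our masks are built from the creation operators of free probability [14]. Birthday problems for Markov chains are studied in [15, 16].

### 1.2. Our Contributions

The statements below assume $\kappa\ge8$, unrestricted dimension and no noise at the solution.

- **A lower bound for every finite chain.** Theorem 3.8 applies to all randomized single-call methods. It also allows any fixed number of non-adaptive calls per sample. The hard instances are regularized bilinear games, as in the experiments of [1].

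- **One method that is nearly optimal on every chain.** We introduce a coefficient $\rho_T$ that measures the recurrence of the chain. The best decrease of the expected log-error per sample is $\rho_T/\kappa$, up to a factor $O(\sqrt{\log\kappa})$ and a total additive term $O(\log\kappa)$. Algorithm 1 achieves this without knowing the chain (Corollary 3.9).

- **The mixing time returns.** The worst-case deterministic term has the factor $\kappa\min\{(n\tau)^{1/4},\sqrt n,\kappa\}$. This is tight up to absolute constants, as is our formula for each transitive chain (Corollary 3.10). For reversible chains the mixing time drops out again, in terms of the expected log-error (Corollary 3.11).

### 1.3. Notation

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_{\rm TV}$ for the largest difference of probabilities. The symbols $O,\Omega,\Theta$ hide only absolute constants. For subspaces $\mathcal Y'\subset\mathcal Y$, the orthogonal complement of $\mathcal Y'$ in $\mathcal Y$ is $\mathcal Y\ominus\mathcal Y'$.

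## 2. Technical preliminaries

Let $\{\xi^t\}_{t\ge0}$ be a stationary irreducible Markov chain on a set $\mathsf M$ of $n$ states, with kernel $\mathcal Q$ and invariant distribution $\pi$. We seek $z^*\in\mathbb R^d$ such that
$$\mathbb E_{\xi\sim\pi}F(z^*,\xi)=0 .$$
We start from $z^0=0$ and know a bound $R\ge\|z^*\|$. The assumptions are those of [1], and the first three hold throughout.

**Assumption 1.** Every $F(\cdot,i)$ is $L$-Lipschitz.

**Assumption 2.** For all $z,z',i$, we have $\langle F(z,i)-F(z',i),z-z'\rangle\ge\mu\|z-z'\|^2$. We suppose $\kappa=L/\mu\ge8$.

**Assumption 3.** For all $i$, we have $\|F(z^*,i)\|\le\sigma_*$.

The last assumption is used only where it is mentioned.

**Assumption 4.** For some $\tau\ge1$ and all $t,i,j$, we have $\|\mathcal Q^t(i,\cdot)-\mathcal Q^t(j,\cdot)\|_{\rm TV}\le2^{-t/\tau}$.

**Methods.** Fix an integer $p\ge1$. At each time $t<T$, a *one-round method* sees the label $\xi^t$, chooses $p$ points, and receives the values of $F(\cdot,\xi^t)$ at them. The points are measurable functions of its internal randomness, the labels seen so far, and the answers from earlier times. At the end it outputs $\hat z$. It may know $L,\mu,R,T$ and $\mathcal Q$. A *single-call method* has $p=1$.

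To isolate the deterministic term, consider all instances with $\sigma_*=0$, in all dimensions. Let $T_\varepsilon(\mathcal Q)$ be the least $T$ for which some single-call method guarantees $\mathbb E\|\hat z-z^*\|^2\le\varepsilon^2$ on all of them. For the same methods and instances, put
$$\mathcal G_T(\mathcal Q)=\sup_{\text{method}}\ \inf_{\text{instance}}\ \mathbb E\ln\frac{R^2}{\|\hat z-z^*\|^2}.$$
By Jensen's inequality, $\mathcal G_T\ge2\ln(R/\varepsilon)$ at $T=T_\varepsilon$.

**Loops.** A *loop based at $i$* is a pair $s<t$ of consecutive visits to state $i$. Loops are *disjoint* if their intervals $[s,t)$ are disjoint. For $w:\mathsf M\to[0,\infty)$, let $\Lambda_T(w)$ be the maximum of $\sum w(\xi^s)$ over families of disjoint loops $(s,t)$ with $t<T$. The *recurrence coefficient* is
$$\rho_T=\min_{w\in[1,\kappa]^{\mathsf M}}\Big\{\frac{\mathbb E\Lambda_T(w)}T+\sum_i\frac{\pi(i)}{w(i)}\Big\}\in\Big[\frac1\kappa,\,2\Big].$$

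We can split a trajectory greedily into stretches of distinct states. A new stretch begins at the first time whose state has already occurred in the current stretch, and we call this time a *cut*. Each cut ends a loop that starts in the preceding stretch. Conversely, each loop $(s,t)$ has a cut in $(s,t]$. So the number of cuts before $T$ equals $\Lambda_T(1)$.

Finally, let $\mathcal B=\min\{t:\xi^t\in\{\xi^0,\dots,\xi^{t-1}\}\}$ and $B=\mathbb E\mathcal B$. The chain is *transitive* if the permutations of $\mathsf M$ that preserve $\mathcal Q$ act transitively. In that case the law of $\mathcal B$ is the same from every starting state.

## 3. Main results

### 3.1. A single-call method

We begin with the method, since it shows why loops matter. A small answer permits a long forward step. A large answer makes an Extragradient step productive, but that step can be finished only when the state returns. Algorithm 1 prepares both steps and keeps the one with the better certified error $r_t$.

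> **Algorithm 1 (Deferred Extragradient).** Set $r_0=R^2$. At time $t$, observe $i=\xi^t$ and toss a fair coin.
>
> **Heads.** Query $g=F(z^t,i)$ and set
> $$\omega_t=\min\Big\{\kappa,\max\Big\{1,\frac{\|g\|^2}{\mu Lr_t}\Big\}\Big\},\qquad z^{t+1}=z^t-\frac g{4L\omega_t},\qquad r_{t+1}=r_te^{-1/(16\kappa\omega_t)}.$$
> Replace the record of state $i$ by $(y,y',\bar r)=\big(z^t,\ z^t-\frac g{2L},\ r_te^{-\omega_t/(16\kappa)}\big)$.
>
> **Tails.** If state $i$ has a record with $\bar r<r_t$, set $z^{t+1}=y-\frac1{2L}F(y',i)$ and $r_{t+1}=\bar r$. Otherwise keep $z^t$ and $r_t$.

**Lemma 3.1.** *For every $t$, we have $\|z^t-z^*\|^2\le r_t+3\sigma_*^2/\mu^2$.*

*Proof.* Put $\Delta(z)=\|z-z^*\|^2-3\sigma_*^2/\mu^2$ and argue by induction. On heads, let $\gamma=1/(4L\omega_t)$. Assumptions 2 and 3 give
$$\|z^{t+1}-z^*\|^2\le(1-\gamma\mu)\|z^t-z^*\|^2+\frac{\gamma\sigma_*^2}\mu+\gamma^2\|g\|^2 .$$
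If $\omega_t<\kappa$, then $\gamma^2\|g\|^2\le\gamma\mu r_t/4$. If $\omega_t=\kappa$, then $\gamma=\mu/(4L^2)$, and Assumptions 1 and 3 give $\gamma^2\|g\|^2\le\frac{\gamma\mu}2\|z^t-z^*\|^2+\frac{\gamma\sigma_*^2}{2\mu}$. In both cases $\Delta(z^{t+1})\le(1-\gamma\mu/2)r_t\le r_{t+1}$.

On tails, suppose we use a record made at time $s$ with answer $g$. Lemma A.1 gives
$$\Delta(z^{t+1})\le\Big(1-\frac1{4\kappa}\Big)r_s-\frac{\|g\|^2}{16L^2}.$$
Either $\omega_s=1$ or $\|g\|^2\ge\omega_s\mu Lr_s$. So the right side is at most $(1-\frac{\omega_s}{16\kappa})r_s\le\bar r$. ∎

Call a loop $(s,t)$ *closed* if the coin shows heads at $s$ and tails at $t$. The process $\Gamma_t=16\kappa\ln(R^2/r_t)$ is nondecreasing and satisfies
$$\Gamma_{t+1}=\Gamma_t+\frac1{\omega_t}\ \text{ on heads},\qquad\Gamma_{t+1}\ge\Gamma_s+\omega_s\ \text{ for a closed loop }(s,t).\tag{1}$$
Let $\mathcal F_s$ be generated by the states and coins up to time $s$. We know only that $\omega_s\in[1,\kappa]$ is $\mathcal F_s$-measurable. The next lemma finds thresholds at which the two kinds of progress in (1) have equal value.

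**Lemma 3.2.** *There are functions $w_s:\mathsf M\to[1,\kappa]$ and variables $\delta_s=\delta_s(\xi^s,\dots,\xi^{T-1})\ge0$, for $0\le s<T$, with the following properties.*

1. *If $\delta_s>0$, there is a loop $(s,t)$ with $t<T$, and $w_s(\xi^s)=\sum_{s\le k<t}\delta_k$.*
2. *If $w_s(i)<\kappa$, then $\mathbb E[\delta_s\mid\xi^s=i]=1/w_s(i)$.*
3. *The sum $\Sigma=\sum_s\mathbb E[1/w_s(\xi^s)]$ is at least $(T\rho_T-\kappa)/3$.*

*Proof.* Give a loop that starts at time $k$ the weight $w_k(\xi^k)$. Let $W_s$ be the largest weight of disjoint loops with both ends in $[s,T)$, and put $\delta_s=W_s-W_{s+1}$. If $t$ is the next visit to $\xi^s$, then
$$\delta_s=\big(w_s(\xi^s)-W_{s+1}+W_t\big)_+\ \text{ if }t<T,\qquad\delta_s=0\ \text{ otherwise}.$$
This proves property 1.

Choose $w_s$ by backward induction on $s$. The product $w_s(i)\,\mathbb E[\delta_s\mid\xi^s=i]$ is continuous in $w_s(i)$, and it is at most one when $w_s(i)=1$. Choose $w_s(i)\in[1,\kappa]$ to make it equal to one, or take $w_s(i)=\kappa$ if that is impossible. This gives property 2 and $\mathbb EW_0\le\Sigma$.

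Let $\bar w=\frac1T\sum_sw_s$. By convexity, $T\sum_i\pi(i)/\bar w(i)\le\Sigma$. Also, $\Lambda_T(\bar w)$ is at most the average, over $0\le k<T$, of the optimal value for the shifted weights $w_{(s-k)\bmod T}(\xi^s)$.

Fix $k$. By stationarity, the loops within $[0,k)$ and those within $[k,T)$ each contribute at most $\mathbb EW_0$ in expectation. At most one further loop has $s<k\le t$, and its weight is at most $\kappa$. Hence $\mathbb E\Lambda_T(\bar w)\le2\Sigma+\kappa$, and so $T\rho_T\le3\Sigma+\kappa$. ∎

**Theorem 3.3 (Convergence on every chain).** *Under Assumptions 1–3, the bound $r_T$ of Lemma 3.1 satisfies*
$$\mathbb E\ln\frac{R^2}{r_T}\ge\frac1{288}\Big(\frac{T\rho_T}\kappa-1\Big).$$

*Proof.* Call a heads time $s$ *heavy* if $\omega_s>w_s(\xi^s)$, and *light* otherwise. By (1),
$$\Gamma_T\ge\sum_{s\text{ light}}\frac1{w_s(\xi^s)}.$$

Next, scan the heavy times that have $\delta_s>0$ and start a closed loop. Select the first such loop $(s,t)$, skip to time $t$, and continue. The selected loops share no endpoints, since starts show heads and ends show tails. Their intervals cover all the scanned times. By (1) and property 1,
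$$\Gamma_T\ge\sum_{s\text{ heavy}}\delta_s\mathbf 1\{s\text{ starts a closed loop}\}.$$
A heavy time has $w_s(\xi^s)<\kappa$. By the Markov property, independence of the coins and property 2, its summand has conditional mean $1/(2w_s(\xi^s))$ given $\mathcal F_s$.

Add the first bound to twice the second and take expectations. Each time shows heads with probability $1/2$, so $3\,\mathbb E\Gamma_T\ge\Sigma/2$. Property 3 completes the proof. ∎

For two classes of chains we also control the mean-square error.

**Theorem 3.4 (Mean-square convergence).** *Let Assumptions 1–3 hold. Suppose that either*

- *(a) the chain is transitive and $b=\lceil B\rceil$, or*
- *(b) Assumption 4 holds and $b=\lfloor\sqrt{n\min\{\tau,n\}}\rfloor+1$.*

*Then, for an absolute constant $c>0$, Algorithm 1 satisfies*
$$\mathbb E\|z^T-z^*\|^2\le2R^2\exp\Big(-\frac{cT}{\kappa\min\{\sqrt b,\kappa\}}\Big)+\frac{3\sigma_*^2}{\mu^2}.$$

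*Proof.* By Lemma 3.1 it suffices to bound $\mathbb Er_T$. Each heads multiplies $r_t$ by at most $e^{-1/(16\kappa^2)}$, which settles the case $b>\kappa^2$.

Let $b\le\kappa^2$. Now call a heads time heavy if $\omega_s>\sqrt b$, and light otherwise. Take a window of $\ell=40b$ steps, number its times from $0$, and condition on everything before its first coin. Let $\mathcal S$ be the event that the window contains $b$ light times or a loop with a heavy start. We claim that $\mathbb P(\mathcal S)\ge1/12$.

*Case (a).* For $t<\ell$, let $s(t)$ be the largest $s\ge0$ such that $\xi^s,\dots,\xi^t$ are not distinct. If it exists, it starts a loop in the window. By transitivity,
$$\mathbb P(s(t)=s\mid\mathcal F_s)=\mathbb P(\mathcal B\ge t-s)-\mathbb P(\mathcal B\ge t-s+1)=\mathbb P(\mathcal B=t-s).$$
Mark all tails times and the first $b$ light times. Whether $s$ is marked is $\mathcal F_s$-measurable. Outside $\mathcal S$, every $s(t)$ is undefined or marked. Summing over $t$ gives
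$$\ell\,\mathbb P(\mathcal S^c)\le\sum_t\mathbb P(\mathcal B>t)+\mathbb E[\text{number of marks}]\le B+b+\ell/2,$$
which proves the claim.

*Case (b).* Put $\mathsf A=\{i:\pi(i)\ge\frac1{2n}\}$ if $\tau\le n$, and $\mathsf A=\mathsf M$ otherwise. Count the heads visits to $\mathsf A$ in the first $32b$ steps. For $\tau\le n$, the mean of this count is at least $\frac12(16b-\sum_{k\ge0}2^{-k/\tau})\ge8b-\tau\ge7b$. For $\tau>n$ it is $16b$. So the count is at least $2b$ with probability at least $1/6$.

Suppose this happens and $\mathcal S$ has not yet occurred. Then more than $b$ of these visits are heavy, their states are distinct, and none has been revisited. This is impossible if $\tau>n$, because then $b>n$. If $\tau\le n$, these states have total mass at least $b/(2n)$. By Lemma A.2, the expected time to hit one of them is at most $4n\tau/b\le4b$. With probability at least $1/2$ this happens in the remaining $8b$ steps, which proves the claim.

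We now convert the claim into progress. If there are $b$ light times, $\Gamma$ grows by at least $\sqrt b$. The first time at which a loop with a heavy start ends is determined before its coin is tossed. So that loop is closed with probability $1/2$, and then $\Gamma$ again grows by at least $\sqrt b$. Thus, given the past, each window multiplies $r_t$ by at most $e^{-\sqrt b/(16\kappa)}$ with probability at least $\mathbb P(\mathcal S)/3\ge1/36$. Iterating over $\lfloor T/\ell\rfloor$ windows proves the theorem. ∎

### 3.2. The lower bound

We first study operators $x\mapsto A_i(x-h)$. For a sequence of states $i_0,i_1,\dots$, define
$$V_0=\{0\},\qquad V_{t+1}=V_t+A_{i_t}(V_t+\mathbb Rh).\tag{2}$$
This is the span obtained by querying all known vectors at once at each time. We construct matrices for which $V_t$ stays far from $h$, and then pass to arbitrary methods.

**The construction.** Fix $T$ and a scale $u\in[1,\kappa/8]$, and put $\nu=6u/\kappa\le3/4$. Let $H$ have an orthonormal basis $e_{a,j}$, where $1\le j\le N$ and $a$ is a word of length at most $2T$ in the alphabet $\mathsf M\cup\{\star\}$. The integer $N$ is chosen below.

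Write $e_j=e_{\emptyset,j}$. Let $P$ be the projector onto $H_0=\operatorname{span}(e_1,\dots,e_N)$, and let $P^\perp=I-P$. For a letter $c$, put $J_ce_{a,j}=e_{ca,j}$, or zero if $a$ has length $2T$. Define the skew matrix $S$ by $Se_j=\frac12(e_{j-1}-e_{j+1})$, with $e_0=e_{N+1}=0$, and by $S=0$ on $H_0^\perp$. Set
$$G=\nu I+S,\qquad C=GP+P^\perp,\qquad D=I+\tfrac12J_\star,\qquad h=G^{-1}e_1\in H_0,$$
$$A_i=\frac L6\Big[\frac1uG+C^\top\big(J_iD^\top-DJ_i^\top\big)C\Big].\tag{3}$$
The symmetric part of $A_i$ is $\mu I$. Since $\|G\|,\|C\|\le5/4$ and $\|D\|\le3/2$, we have $\|A_i\|\le\frac L6(\frac54+\frac{75}{16})\le L$.

The term $G/u$ reveals $e_1,e_2,\dots$ in order, and $J_i$ covers each answer with a mask belonging to state $i$. A revisit can undo that mask through $J_i^\top$. The factor $D$ then adds a second mask, common to all states. Because of it, all the revisits in one stretch together cost only a constant factor in the next lemma.

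We measure progress along $H_0$ by the seminorm $|v|_*^2=\sum_j4^{j-1}\langle v,e_j\rangle^2$.

**Lemma 3.5.** *Consider a sequence of $m\le T$ states with $\lambda$ cuts. Every $v\in V_m$ satisfies*
$$|v|_*^2\le\exp\big(100m/u^2+5\lambda\big)\,\|P^\perp v\|^2 .$$

*Proof.* Define
$$E_i=J_i+\tfrac1uGC^{-1}D^{-\top}\quad(i\in\mathsf M),\qquad E_\star=J_\star+2C^\top .$$
Since $C^\top J_c=J_c$, we have
$$\tfrac6LA_ix=E_iD^\top y-\tfrac12E_\star J_i^\top y\qquad\text{for }y=Cx.\tag{4}$$

We build a subspace $V$, starting from $\{0\}$. Throughout, $\mathcal Y$ denotes the current space $C(V+\mathbb Rh)=CV+\mathbb Re_1$. A *$c$-move* replaces $V$ by $V+E_c\mathcal Y$. At time $t$ we make a $\star$-move if $t$ is a cut, and then an $i_t$-move.

Let $\mathcal Y_c$ be the value of $\mathcal Y$ just before the latest $c$-move, or $\{0\}$ if there was none. Thus $\mathcal Y_c\subset\mathcal Y$ and $E_c\mathcal Y_c\subset V$. There are fewer than $2T$ moves, and each increases word lengths by at most one. So every $J_c$ is an isometry on $\mathcal Y$.

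We maintain a basis $(v_l)$ of $V$ with the following property:
$$\text{the vectors }P^\perp v_l\text{ form an orthonormal basis of }\textstyle\bigoplus_cJ_c\mathcal Y_c.\tag{5}$$
Put $\Psi=1+\sum_l|v_l|_*^2$. Since $P^\perp\mathcal Y=P^\perp V$, property (5) implies
$$J_c^\top\mathcal Y=\mathcal Y_c\subset\mathcal Y,\qquad\text{and hence}\qquad D^\top\mathcal Y=\mathcal Y.\tag{6}$$

*Step 1: two maps into $H_0$.* By (5), each $y\in\mathcal Y$ has a unique form $y=\alpha e_1+Cv$ with $v\in V$. Define
$$X_1y=GC^{-1}y-\nu v=\alpha e_1+Sv,\qquad X_2y=C^\top y-v=C^\top Py-Pv .$$
The vectors $y_0=e_1$ and $y_l=Cv_l-\langle Cv_l,e_1\rangle e_1$ form a basis of $\mathcal Y$. The coordinates of $y$ in this basis are its inner products with the orthonormal vectors $e_1$ and $P^\perp v_l$. So the coordinate map is a contraction.

In the seminorm $|\cdot|_*$, the matrix $S$ has norm at most $5/4$, while $C$ and $C^\top$ have norm at most $2$. Therefore $|X_ky_0|_*\le2$ and $|X_ky_l|_*\le5|v_l|_*$ for $k=1,2$. It follows that each map $X_k:(\mathcal Y,\|\cdot\|)\to(H_0,|\cdot|_*)$ has squared Hilbert–Schmidt norm at most $25\Psi$.

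*Step 2: one move.* In a $c$-move it suffices to add $E_cy$ for $y$ in an orthonormal basis of $\mathcal Y\ominus\mathcal Y_c$. By (6), modulo $V$ these vectors equal
$$J_iy+\tfrac1uX_1D^{-\top}y\quad(c=i),\qquad\qquad J_\star y+2X_2y\quad(c=\star).$$
Append the displayed vectors to the basis. Their $P^\perp$-parts are $J_cy$, so (5) is preserved. Since $\|D^{-\top}\|\le2$, Step 1 shows that an $i$-move multiplies $\Psi$ by at most $1+100/u^2$. A $\star$-move multiplies it by at most $101<e^5$.

*Step 3: $V$ contains $V_t$.* Consider the moment before the $i$-move at time $t$, where $i=i_t$, and assume $V_t\subset V$. Any earlier visit to $i$ precedes the latest cut, so $\mathcal Y_i\subset\mathcal Y_\star$. For $y\in\mathcal Y$, (6) then gives $E_\star J_i^\top y\in E_\star\mathcal Y_\star\subset V$. The vector $E_iD^\top y$ is added by the move. By (4), we have $V_{t+1}\subset V$ afterwards.

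Finally, (5) and the Cauchy–Schwarz inequality give $|v|_*^2\le\Psi\|P^\perp v\|^2$ on $V$, and Step 2 bounds $\Psi$. ∎

**Lemma 3.6.** *If $N$ is large enough, every sequence of $m\le T$ states with $\lambda$ cuts satisfies*
$$\ln\frac{\|h\|^2}{\operatorname{dist}^2(h,V_m)}\le\frac{900}\kappa\Big(u\lambda+\frac mu\Big)+\ln32 .$$

*Proof.* Put $k=\lceil(100m/u^2+5\lambda)/\ln4\rceil$, and let $P_k$ project onto the span of the $e_j$ with $j>k$. For $v\in V_m$, Lemma 3.5 gives
$$\|P_kv\|\le2^{-k}|v|_*\le\|P^\perp v\|\le\|v-h\|.$$
Hence $\|P_kh\|\le2\operatorname{dist}(h,V_m)$.

Let $q=\sqrt{1+\nu^2}-\nu$. Then $q^{-1}-q=2\nu$ and $q\ge\max\{\frac12,e^{-\nu}\}$. The vector $\tilde h=2\sum_{j\le N}q^je_j$ satisfies $G\tilde h=e_1-q^{N+1}e_N$, so $\|h-\tilde h\|\le q^{N+1}/\nu$. Thus $\|P_kh\|^2/\|h\|^2\to q^{2k}$ as $N\to\infty$.

Since $k$ is bounded in terms of $T$, one choice of $N$ makes this ratio at least $q^{2k}/2$ for all sequences. The left side of the claim is then at most
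$$\ln8+2k\ln\frac1q\le\ln32+\frac\nu{\ln2}\Big(\frac{100m}{u^2}+5\lambda\Big).$$
Substituting $\nu=6u/\kappa$ completes the proof. ∎

The next lemma shows that leaving the span (2) does not help.

**Lemma 3.7.** *Let $A_i\in\mathbb R^{d_0\times d_0}$ and $h\in\mathbb R^{d_0}$. Put $k=d_0(pT+1)$ and $d_1=2k+2$, and fix a unit vector $f\in\mathbb R^{d_1}$. Let $U:\mathbb R^{d_0\times d_1}\to\mathbb R^{d_0d_1}$ be a Haar-distributed linear isometry, where matrices carry the Frobenius norm. Run a one-round method with $p$ queries per sample on*
$$\Phi_i(z)=U\big(A_i(U^{-1}z-hf^\top)\big).$$
*Then, for every fixed trajectory,*
$$\mathbb E\ln\|\hat z-U(hf^\top)\|^2\ge\ln\operatorname{dist}^2(h,V_T)-\ln2 .$$

*Proof.* Fix the method's randomness, and treat its output as a last query. We generate $U$ gradually. At time $t$ it has been specified on
$$\mathcal K=\{vf^\top+Y:\ v\in V_t,\ \text{all rows of }Y\text{ lie in }\mathcal N\},$$
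where $\mathcal N\subset\mathbb R^{d_1}$ is initially $\{0\}$. Given everything generated so far, the rest of $U$ is a uniform isometry from $\mathcal K^\perp$ to $(U\mathcal K)^\perp$.

For each query $z$, draw an independent standard Gaussian $d_0\times d_1$ matrix $Z$. If $z$ has a nonzero component orthogonal to $U\mathcal K$, the preimage of that component has a uniform direction in $\mathcal K^\perp$. Generate this direction by projecting $Z$ onto $\mathcal K^\perp$. The remaining information in $Z$ is independent of the direction, so revealing it does not change the conditional law of $U$. Add the rows of $Z$ to $\mathcal N$, and extend $U$ uniformly to the enlarged $\mathcal K$. Now $U^{-1}z\in\mathcal K$.

After all queries of time $t$, replace $V_t$ by $V_{t+1}$ and extend $U$ again. We have
$$A_{i_t}(vf^\top+Y-hf^\top)=A_{i_t}(v-h)f^\top+A_{i_t}Y\in\mathcal K .$$
So the answers are determined by what has been generated, and the process can continue.

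At the end, $U^{-1}\hat z=vf^\top+Y$ with $v\in V_T$. Multiplying on the right by the projector $\Pi$ onto $\mathcal N^\perp$ gives
$$\|\hat z-U(hf^\top)\|\ge\|v-h\|\,\|\Pi f\|.$$
The space $\mathcal N$ is spanned by $k$ independent Gaussian vectors, so $\|\Pi f\|^2$ has the law $\operatorname{Beta}(\frac{d_1-k}2,\frac k2)$. Hence $\mathbb E\|\Pi f\|^{-2}=\frac{d_1-2}{d_1-k-2}=2$. Jensen's inequality finishes the proof. ∎

We can now prove the lower bound. Different groups of states may use different scales.

**Theorem 3.8 (Lower bound for every chain).** *Let $\kappa\ge8$. Partition $\mathsf M$ into classes $\mathsf M_1,\dots,\mathsf M_K$, and choose $w_1,\dots,w_K\in[1,\kappa]$. For every $T$ and every randomized one-round method, there is a finite-dimensional regularized bilinear game that satisfies Assumptions 1–3 with $\sigma_*=0$ and $\|z^*\|=R$, on which*
$$\mathbb E\ln\frac{R^2}{\|\hat z-z^*\|^2}\le\frac{7200}\kappa\sum_{k=1}^K\Big(w_k\,\mathbb E\Lambda_T(\mathbf 1_{\mathsf M_k})+\frac{T\pi(\mathsf M_k)}{w_k}\Big)+5K .$$

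*Proof.* For each class, take construction (3) with scale $u_k=\max\{1,w_k/8\}$, which lies in $[w_k/8,w_k]$. Call its space $H^{(k)}$ and its solution $h_k$. Let $V^{(k)}$ be the span (2) for the subsequence of visits to $\mathsf M_k$. Up to time $T$, this subsequence has $\Lambda_T(\mathbf 1_{\mathsf M_k})$ cuts.

On $\bigotimes_kH^{(k)}$, put $h=\bigotimes_kh_k$, and let each $i\in\mathsf M_k$ act by $A_i$ on the $k$-th factor. These operators still have symmetric part $\mu I$ and norm at most $L$. By induction on $t$, the space $V_t$ lies in the span of the product tensors with the following property: for every $k$ the $k$-th factor is in $V^{(k)}+\mathbb Rh_k$, and for at least one $k$ it is in $V^{(k)}$.

Let $\phi_k$ be the unit vector along the component of $h_k$ orthogonal to $V^{(k)}$ at time $T$. Then $\bigotimes_k\phi_k$ is orthogonal to $V_T$, so
$$\operatorname{dist}(h,V_T)\ge\prod_k\operatorname{dist}(h_k,V^{(k)}).\tag{7}$$

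Rescale $h$ to have norm $R/\sqrt2$. Take the operators $\Phi_i$ of Lemma 3.7 for $2p$ queries per sample, and let $x^*=U(hf^\top)$. Write $\Phi_i(x)=(\mu I+S_i)x-b_i$, where $S_i$ is skew. The game
$$\min_x\max_y\ \ x^\top S_iy-b_i^\top x+b_i^\top y+\frac\mu2\|x\|^2-\frac\mu2\|y\|^2$$
has the operator
$$F((x,y),i)=\big(\Phi_i(y)+\mu(x-y),\ \Phi_i(x)+\mu(y-x)\big).$$
This operator is $\mu$-strongly monotone, has Lipschitz constant $\sqrt{\mu^2+\|S_i\|^2}\le L$, and vanishes at $z^*=(x^*,x^*)$.

One query to $F$ is simulated by two non-adaptive queries to $\Phi_i$. Moreover, $\|\hat z-z^*\|^2\ge2\|\frac{\hat x+\hat y}2-x^*\|^2$. Lemma 3.7, inequality (7) and Lemma 3.6 now give the claimed bound on average over $U$ and the trajectory, because $K\ln32+\ln2\le5K$. Hence the bound holds for some fixed $U$, which does not depend on the trajectory. ∎

### 3.3. Consequences

**Corollary 3.9 (Every chain).** *Let $\kappa\ge8$ and $K=\log_2(4/\rho_T)\le\log_2(4\kappa)$. Every stationary irreducible finite chain satisfies*
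$$\frac1{288}\Big(\frac{T\rho_T}\kappa-1\Big)\le\mathcal G_T(\mathcal Q)\le O\Big(\sqrt K\,\frac{T\rho_T}\kappa+K\Big).$$

*Proof.* The left inequality follows from Lemma 3.1 and Theorem 3.3. For the right one, let $w$ attain $\rho=\rho_T$. Let $w'$ be $\max\{1,\min\{w,1/\rho\}/\sqrt K\}$, rounded down to a power of two. It takes at most $K$ values. Apply Theorem 3.8 to its level sets.

Since $1/w'\le2\sqrt K(1/w+\rho)$, the second terms in the sum total at most $4\sqrt K\rho T$. For the class with $w'=1$, the loop term is at most the expected number of visits, which obeys the same bound. Every other class has $w'\le w/\sqrt K$, so its loop term is at most $\mathbb E\Lambda_T(w)/\sqrt K\le\rho T/\sqrt K$. The whole sum is therefore at most $9\sqrt K\rho T$. ∎

In the following cases one scale suffices, and the bounds match.

**Corollary 3.10 (Birthday time and mixing time).** *Let $\kappa\ge8$ and $\varepsilon\le R/20$.*

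*(a) Every transitive chain satisfies*
$$T_\varepsilon(\mathcal Q)=\Theta\Big(\kappa\min\{\sqrt B,\kappa\}\ln\frac R\varepsilon\Big).$$

*(b) For all $n\ge1$ and $\tau\ge1$, the largest $T_\varepsilon(\mathcal Q)$ among $n$-state chains satisfying Assumption 4 is*
$$\Theta\Big(\kappa\min\{(n\tau)^{1/4},\sqrt n,\kappa\}\ln\frac R\varepsilon\Big).$$

*The lower bounds hold for all one-round methods.*

*Proof.* Theorem 3.4 gives the upper bounds. For a transitive chain, apply Theorem 3.8 with one class and $w_1=\min\{\sqrt B,\kappa\}$. By Lemma A.3(i), accuracy $\varepsilon$ requires
$$2\ln\frac R\varepsilon\le\frac{14400\,T}{\kappa w_1}+5 .$$
Since $2\ln20>5.9$, this proves (a). The lower bound in (b) follows by applying (a) to the chain of Lemma A.3(ii). ∎

The hard chain in (b) moves around a cycle in one direction. Reversible chains behave differently.

**Corollary 3.11 (Reversible chains).** *Let $\kappa\ge8$, $\sigma_*=0$ and $\varepsilon\le R/20$. On every reversible $n$-state chain, whatever its mixing time, Algorithm 1 achieves $\mathbb E\ln\|z^T-z^*\|\le\ln\varepsilon$ with*
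$$T=O\Big(\kappa\min\{n^{1/4},\kappa\}\ln\frac R\varepsilon\Big).$$
*This order is optimal for the class of reversible $n$-state chains.*

*Proof.* Since $\rho_T\ge1/\kappa$, Theorem 3.3 settles the case $n^{1/4}>\kappa$. Otherwise we may take $T\ge3\ell$, where $\ell=\lceil16\sqrt n\rceil$. Let $w$ attain $\rho=\rho_T$. By Markov's inequality, the set
$$\mathsf A=\Big\{i:\ w(i)\ge\frac1{4\rho},\ \ \pi(i)\ge\frac1{4n}\Big\}$$
has mass at least $1/2$. Applying Lemma A.4 in consecutive windows gives
$$T\rho\ge\mathbb E\Lambda_T(w)\ge\Big\lfloor\frac T{3\ell}\Big\rfloor\frac1{16\rho}.$$
Thus $\rho\ge(96\ell)^{-1/2}$, and Theorem 3.3 gives the upper bound. For optimality, apply the proof of Corollary 3.10 to the chain of Lemma A.3(ii) with $\tau=1$, which is reversible. ∎

## 4. Discussion

The chain-free deterministic term of [1] depends on the adaptivity of the second call. Without it, the loss is a factor $\min\{(n\tau)^{1/4},\sqrt n,\kappa\}$, and extra non-adaptive calls do not reduce it. When $n\ge\kappa^4$, the loss is the full factor $\kappa$ even for $\tau=1$. So the $\kappa^2$ term of [6] cannot be improved as a function of $\kappa$ alone. When $\tau\ge n$, it already takes only $n\ge\kappa^2$ states to cause the full loss.

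For a particular chain, slow mixing need not be harmful. The two-state chain in the experiments of [1] has $B\le2$, so one call loses only a constant factor, however large $\tau$ is.

Without transitivity, the birthday time is not enough either. Take independent samples with mass $1/\kappa$ on one state and the rest spread uniformly over at least $\kappa^4$ others. Then $B\le2\kappa$, which would suggest a complexity of order $\kappa^{3/2}$. However, Theorem 3.8 with weights $1$ and $\kappa$, together with Lemma A.3, gives $\mathcal G_T=O(T/\kappa^2+1)$.

Our results have three limitations. First, they concern the deterministic term. For $\sigma_*>0$ the lower bounds remain valid, but the upper bounds stop at squared error $3\sigma_*^2/\mu^2$. Second, the upper bounds for general and reversible chains control the expected log-error, and we do not know whether the factor $\sqrt K$ in Corollary 3.9 is needed. Third, Algorithm 1 stores two vectors per visited state, and the hard instances have dimension exponential in $T$.

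# Supplementary Material

## A. Auxiliary Facts

**Lemma A.1.** *Let $\eta=1/(2L)$, $g=F(y,i)$, $y'=y-\eta g$ and $y^+=y-\eta F(y',i)$. Then*
$$\|y^+-z^*\|^2\le\Big(1-\frac1{4\kappa}\Big)\|y-z^*\|^2+\frac{\sigma_*^2}{2\kappa\mu^2}-\frac{\|g\|^2}{16L^2}.$$

*Proof.* Under Assumptions 1 and 2, the classical descent lemma (see [1, Lemma 3.1]) states that
$$\|y^+-z^*\|^2\le\|y-z^*\|^2-2\eta\mu\|y'-z^*\|^2-2\eta\langle F(z^*,i),y'-z^*\rangle-(1-\eta^2L^2)\|y'-y\|^2 .$$
The two middle terms total at most $-\eta\mu\|y'-z^*\|^2+\eta\sigma_*^2/\mu$. It remains to use $\|y'-z^*\|^2\ge\frac12\|y-z^*\|^2-\|y'-y\|^2$ and $\eta\mu\le\frac12$. ∎

**Lemma A.2.** *Under Assumption 4, the expected time to hit a nonempty set $\mathsf A$, from any state, is at most $2\tau/\pi(\mathsf A)$.*

*Proof.* The function $\psi=\sum_{k\ge0}(\mathcal Q^k\mathbf 1_{\mathsf A}-\pi(\mathsf A))$ has oscillation at most $\sum_k2^{-k/\tau}\le2\tau$. Outside $\mathsf A$ it satisfies $\mathcal Q\psi-\psi=\pi(\mathsf A)$. So $\psi(\xi^t)-t\pi(\mathsf A)$, stopped on hitting $\mathsf A$, is a martingale. Optional stopping gives the claim. ∎

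**Lemma A.3.** *(i) A transitive chain satisfies $\mathbb E\Lambda_T(1)\le T/B$.*

*(ii) Put $\theta=\min\{\tau,n\}$. On $\mathbb Z_n$, jump to a uniform state with probability $1/\theta$, and otherwise move from $i$ to $i+1$. This chain is transitive, satisfies Assumption 4, and has $B\ge\sqrt{n\theta}/4$.*

*Proof.* (i) By the strong Markov property, the stretch lengths are independent copies of $\mathcal B$. The first cut at or after time $T$ comes no later than the first repetition in $\xi^{T-1},\xi^T,\dots$. Wald's identity therefore gives $B(\mathbb E\Lambda_T(1)+1)\le T-1+B$.

(ii) Rotations preserve the kernel. Coupling at the first jump bounds the total variation distance by $(1-1/\theta)^t\le2^{-t/\tau}$.

Put $\ell=\lceil\sqrt{n\theta}/2\rceil\le n$. Given the times of the $k$ jumps among the first $\ell-1$ transitions, the first $\ell$ states form $k+1$ arcs with independent uniform starting points. Arcs of lengths $a$ and $a'$ meet with probability at most $(a+a')/n$, and these bounds sum to $k\ell/n$. Hence $\mathbb P(\mathcal B<\ell)\le\ell(\ell-1)/(n\theta)\le1/2$, so $B\ge\ell/2$. ∎

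**Lemma A.4.** *Let the stationary chain be reversible. Suppose that $\pi(\mathsf A)\ge1/2$ and $\pi(i)\ge1/(4n)$ for all $i\in\mathsf A$. If $\ell\ge16\sqrt n$ is an integer, then the first $3\ell$ states contain a loop based in $\mathsf A$ with probability at least $1/4$.*

*Proof.* For $-1\le s<\ell$, let $\mathcal E_s$ be the event that no loop based in $\mathsf A$ starts by time $s$ and ends before time $3\ell$. These events decrease with $s$. For $s\ge0$, put
$$\chi_s=\mathbf 1\{\xi^s\in\mathsf A\}\,\mathbb P(\mathcal E_s\mid\xi^0,\dots,\xi^s).$$
Suppose $\chi_s>0$, and write $x=\xi^s$ and $\mathsf A_s=\mathsf A\cap\{\xi^0,\dots,\xi^s\}$. Then $\chi_s$ is the probability that the chain started at $x$ avoids $\mathsf A_s$ in its next $3\ell-1-s\ge2\ell$ steps.

For $1\le k\le\ell$, let $\alpha_k(y)$ be the probability that this chain avoids $\mathsf A_s$ for $k$ steps and is then at $y$. We have $\sum_y\alpha_k(y)\ge\chi_s$. By reversibility and the Cauchy–Schwarz inequality, its first return to $\mathsf A_s$ occurs at $x$ after exactly $2k$ steps with probability
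$$\pi(x)\sum_y\frac{\alpha_k(y)^2}{\pi(y)}\ge\frac{\chi_s^2}{4n}.$$
After that return, it avoids $\mathsf A_s$ for the rest of the window with probability at least $\chi_s$. The resulting $\ell$ events are disjoint and lie in $\mathcal E_{s-1}\setminus\mathcal E_s$. Summing over $s$ gives $\frac\ell{4n}\sum_{s<\ell}\mathbb E\chi_s^3\le1$. Stationarity and Jensen's inequality now give
$$\mathbb P(\mathcal E_{\ell-1})-\frac12\le\frac1\ell\sum_{s<\ell}\mathbb E\chi_s\le\Big(\frac{4n}{\ell^2}\Big)^{1/3}\le\frac14 .$$
So $\mathbb P(\mathcal E_{\ell-1})\le3/4$, which proves the lemma. ∎
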